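# Optimal Convergence Speed of Nonlinear Sparse Signal Estimation via Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many iterations are needed to estimate a sparse signal observed through a known increasing link in standard Gaussian noise. An algorithm may process the responses in any way, but it accesses the $n\times d$ design through rounds of matrix–vector products. For links with slopes in $[a,b]$, we prove that the best worst-case linear convergence factor is exactly $(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$ as the restricted isometry constant tends to zero. Without noise, or with a linear link, this factor is zero. A reflected form of iterative hard thresholding matches the lower bound. In the worst case over nearly isometric designs and signals of norm at most one, reaching the minimax rate takes $\Theta(\log n)$ rounds for the leaky ReLU and $\Theta(\sqrt{\log n})$ rounds for the link $2u+\cos u$. These two lower bounds use $\log d=O(\log^5 n)$ and $\log d\approx n^{1/4}$, respectively.

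## 1 Introduction

In the sparse linear model, a nearly isometric design makes estimation almost immediate: one correlates the responses with the covariates and keeps the largest entries. We ask what remains of this in the model

$$Y=f(\langle X,\Theta^*\rangle)+\epsilon, \tag{1.1}$$

where $f$ is known and has slopes in $[a,b]$, the signal $\Theta^*\in\mathbb R^d$ is $s^*$-sparse, and the noise $\epsilon$ is independent of $X$.

Zhang, Yang and Wang (2018) point out that inverting $f$ reduces (1.1) to the linear model in the noiseless case, but creates a bias in the presence of noise. They therefore apply iterative hard thresholding (IHT) to the nonlinear least-squares loss. Under a restricted isometry property (RIP), and starting from zero, their guarantee has the form

$$\|\Theta^{(T)}-\Theta^*\|\le C\mu^T\|\Theta^*\|+C\cdot\mathtt{Rate},\qquad \mathtt{Rate}=\sqrt{s^*\log d/n}. \tag{1.2}$$

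The second term is the minimax rate of the linear model. Our subject is the first term. One might hope that a better transformation of the responses, or a Newton-type reweighting, would drive $\mu$ to zero along with the RIP constant.

We show that this is impossible. Consider all algorithms that multiply by the design and by its transpose once per iteration. With Gaussian noise and an arbitrarily small RIP constant, the infimum of the factors $\mu$ for which (1.2) can be guaranteed is

$$\lambda=\lambda(a,b)=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}. \tag{1.3}$$

The reason is that noise hides which observations lie on the steep part of the link. We arrange these observations so that only one active covariate is correlated with the response. Reading that covariate exposes a second one, and so on, one per iteration.

**Related Work.** Yang et al. (2015) also note the bias of inversion, and study an $\ell_1$-penalized estimator for (1.1). Kakade et al. (2011), Oymak and Soltanolkotabi (2016) and Chen and Maleki (2026) analyze iterative methods for nonlinear observations. For Gaussian covariates, one correlation step followed by a projection already estimates the direction of the signal (Plan et al., 2017). These results are upper bounds.

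Existing lower bounds for matrix–vector algorithms rest on a poorly conditioned matrix (Nemirovsky, 1992; Braverman et al., 2020; Ouyang and Xu, 2021). Those for gradient oracles use an adversarial objective (Nesterov, 2004; Guille-Escuret et al., 2022). Neither kind applies to a well-specified model with a nearly isometric design, where the algorithm sees the responses and may choose its own objective. The closest statistical result is that of Celentano et al. (2020), who bound the error of general first-order methods for i.i.d. Gaussian designs with $n$ proportional to $d$. We know of no earlier iteration lower bound for (1.1) that persists as the RIP constant tends to zero.

Our proofs borrow several tools: the tridiagonal quadratic of convex optimization (Nesterov, 2004), Gaussian conditioning for adaptive products (Simchowitz et al., 2018), the second-moment method for sparse mixtures (Ingster and Suslina, 2003), and signed measures that Gaussian smoothing nearly annihilates (Lepski et al., 1999). The upper bounds use Peaceman–Rachford splitting, whose factor $\lambda$ for convex problems is due to Giselsson and Boyd (2017), a thresholding inequality of the type in Liu and Barber (2020), and unbiased estimation of functions of a normal mean (Stefanski, 1989).

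**Summary of Contributions.** First, we prove that (1.3) is the optimal factor. The lower bound allows randomization, unlimited computation and batches of products. Second, we treat the fixed link $2u+\cos u$ used in the experiments of Zhang et al. (2018), and find that its worst-case number of rounds has order $\sqrt{\log n}$. Our lower bounds concern sparse vectors in high dimensions. The algorithm that matches (1.3) also covers low-rank matrices.

**Notation.** The design $\mathbf X\in\mathbb R^{n\times d}$ has rows $X_i^\top$, and $\mathbf Y$ and $\boldsymbol\epsilon$ collect the responses and the noise. Matrix signals and covariates are vectorized. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\varphi$ for the standard normal density. Scalar functions act entrywise. The map $\mathrm{Trunc}(\cdot,s)$ keeps the $s$ entries of largest magnitude, or the $s$ largest singular values. Unless stated otherwise, $C$ is an absolute constant.

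**Organization.** The computational model and the algorithm are described in §2, and the results are stated in §3. We compare three links in §4 and conclude in §5. The lower bounds are proved in §A and the upper bounds in §B.

## 2 Parameter Estimation via Matrix–Vector Products

**Definition 2.1.** A *$T$-round algorithm of width $p$* is given $f$, $s^*$ and $\mathbf Y$. In each round, it chooses $p$ vectors $w\in\mathbb R^n$ and receives the products $\mathbf X^\top w$. It then chooses $p$ vectors $q\in\mathbb R^d$ and receives the products $\mathbf Xq$. After $T$ rounds it outputs $\widehat\Theta$. Each choice may be any measurable, randomized function of what has been seen so far. The width is one unless specified.

One iteration of IHT is one round. So is one iteration of proximal gradient descent or approximate message passing, with any loss, weights, momentum or transformation of the responses.

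The following variant of IHT maintains a vector $u^{(t)}$ of estimates of $\langle X_i,\Theta^*\rangle$. Each iteration is one round.

**Algorithm 1** (Reflected IHT). Set $c=\sqrt{ab}$, $\Theta^{(0)}=0$ and $u^{(0)}=0$. For $t=0,1,\dots$:

1. Let $\Theta^{(t+1)}=\mathrm{Trunc}\big(\Theta^{(t)}+n^{-1}\mathbf X^\top[u^{(t)}-\mathbf X\Theta^{(t)}+(\mathbf Y-f(u^{(t)}))/c],\ s\big)$.
2. Solve $u^{(t+1)}+f(u^{(t+1)})/c=2\mathbf X\Theta^{(t+1)}-u^{(t)}+f(u^{(t)})/c$ entrywise for $u^{(t+1)}$.

## 3 Theoretical Results

We begin with the conditions on the link and the noise.

**Assumption 3.1.** There are $0<a<b$ such that $a\le (f(u)-f(v))/(u-v)\le b$ for all $u\ne v$.

**Assumption 3.2.** The noise variables are i.i.d. $\mathcal N(0,1)$ and independent of the design.

The RIP constant $\delta(r)$ is the least $\delta$ such that $\big|n^{-1}\|\mathbf XV\|^2-\|V\|^2\big|\le\delta\|V\|^2$ for all $V$ of sparsity, or rank, at most $r$. Our first theorem concerns the leaky ReLU $\max(au,bu)$.

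**Theorem 3.3.** Fix $0<a<b$, let $n\ge n_0(a,b)$, and let Assumption 3.2 hold. Let $T,p\ge1$ and $K=T+1$ satisfy

$$K\le n^{1/6},\qquad pK\le n,\qquad \log d\ge 800\,p\,(K^5+K\log n).$$

Suppose $\sup_u|f(u)-\max(au,bu)|\le 1/n$. For every $T$-round algorithm of width $p$, there are a $K$-sparse $\Theta^*$ of norm $n^{-1/4}/(2b)$ and a covariate distribution with $\mathbb E XX^\top=I$ such that $n$ i.i.d. observations have the following properties.

(i) For each $r\le n/\log d$, we have $\delta(r)\le CK^3\sqrt{r\log d/n}$ with probability at least $1-d^{-1}$.

(ii) With probability at least $0.9$,
$$\|\widehat\Theta-\Theta^*\|\ge\tfrac12(1-\lambda)^{3/2}\,\lambda^T\,\|\Theta^*\|.$$

The theorem includes the analytic link $\frac{a+b}2u+\frac{b-a}2\sqrt{u^2+(bn)^{-2}}$, whose derivative lies in $[a,b]$. For fixed $T$ and $p$, a dimension polynomial in $n$ suffices. The next result gives the matching upper bound.

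**Theorem 3.4.** Let Assumption 3.1 hold, let $\Theta^*$ have sparsity or rank $s^*<s$, and suppose
$$\eta:=\delta(2s+s^*)+\sqrt{s^*/(s-s^*)}\le(1-\lambda)/12.$$
Then, for all $t\ge0$, Algorithm 1 satisfies

$$\|\Theta^{(t)}-\Theta^*\|\le\underbrace{3\sqrt{b/a}\,(\lambda+6\eta)^t\|\Theta^*\|}_{\text{optimization error}}+\underbrace{\frac{6\sqrt{s+s^*}}{a}\,\Big\|\frac1n\sum_{i=1}^n\epsilon_iX_i\Big\|_\infty}_{\text{statistical error}},$$

where $\|\cdot\|_\infty$ is the largest absolute entry for vectors and the operator norm for matrices.

For vectors under Assumption 3.2, the last term is at most $Ca^{-1}\sqrt{s\log d/n}$ with probability at least $1-d^{-1}$. Every ratio $b/a$ is allowed once $\eta$ is small enough. In comparison, the step-size interval in Theorem 3.5 of Zhang et al. (2018) is nonempty only if $b^2/a^2<11/3$.

To combine the two theorems, call $\mu\in(0,1)$ *achievable* if there are constants $C,\delta_0>0$, depending on $a,b,\mu$, with the following property. For every $T$, some $T$-round algorithm satisfies (1.2) with probability at least $1/2$, for all $d\ge n$, all differentiable links with $f'\in[a,b]$, all $s^*$-sparse signals and all designs with $\delta(Cs^*)\le\delta_0$.

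**Corollary 3.5.** Under Assumption 3.2, every $\mu\in(\lambda,1)$ is achievable, and no $\mu<\lambda$ is.

The links in Theorem 3.3 bend on a scale that shrinks with $n$. A fixed analytic link can also require an unbounded number of rounds.

**Theorem 3.6.** Let $f(u)=2u+\cos u$, let Assumption 3.2 hold, and let $n$ be sufficiently large.

(i) Let $1\le T\le\sqrt{\log n}/70$, $p\le n^{1/25}$, $s^*=T+1$ and $d=\lceil\exp(n^{1/4})\rceil$. For every $T$-round algorithm of width $p$, there are an $s^*$-sparse unit vector $\Theta^*$ and a covariate distribution with $\mathbb EXX^\top=I$ such that
$$\|\widehat\Theta-\Theta^*\|\ge e^{-7T\sqrt{\log n}}\ge n^{-1/10}$$
with probability at least $0.9$. Moreover, $\delta(\lceil s^*\log n\rceil)\le n^{-1/6}$ with probability at least $1-d^{-1}$, and $\mathtt{Rate}=n^{-3/8+o(1)}$.

(ii) Suppose $d\ge n$, $\Theta^*$ is $s^*$-sparse, $\|\Theta^*\|\le1$ and $\delta(3s^*)\le n^{-1/6}$. Then an algorithm with at most $2\sqrt{\log n}$ rounds has error at most $C\cdot\mathtt{Rate}$ with probability at least $1-d^{-1}$.

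## 4 Three Examples

The slope ratio does not determine the cost of an individual link. Consider all sparse instances with $d\ge n$, $\|\Theta^*\|\le1$, $\delta(\lceil s^*\log n\rceil)\le n^{-1/6}$ and standard Gaussian noise. The table gives the worst-case number of rounds needed for error $O(\mathtt{Rate})$ with probability at least $1/2$. All three links have $b/a=3$.

| Link | Rounds |
|---|---|
| Inverse of $y\mapsto y+\frac12\sin y$ | at most $3$ |
| $2u+\cos u$ | $\Theta(\sqrt{\log n})$ |
| $\max(u,3u)$ | $\Theta(\log n)$ |

For the first link, $Y+\frac12e^{1/2}\sin Y$ is unbiased for $\langle X,\Theta^*\rangle$; see the end of §B.2. The second line is Theorem 3.6.

For the third line, apply Theorem 3.3 with $T=\lfloor\log n/(5\log(1/\lambda))\rfloor$, $p=1$ and the smallest admissible $d$. The error is at least of order $n^{-9/20}$, whereas $\mathtt{Rate}=O(n^{-1/2}\log^3n)$. Theorem 3.4, with $s$ a large constant multiple of $s^*$, gives the upper bound. The same argument applies to every leaky ReLU.

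## 5 Conclusions

For algorithms that access the design through matrix–vector products, noise and a nonlinear link together have the worst-case effect of a condition number $b/a$, even on a nearly isometric design. Over the class of links in Zhang et al. (2018), the convergence factor can be improved to anything above $\lambda(a,b)$, and to nothing below it.

We do not prove a lower bound for low-rank signals, or for algorithms with entrywise access to the design. It also remains open whether the two growing bounds in §4 hold with $d$ polynomial in $n$.

## A Proofs of the Lower Bounds

### A.1 Hiding a chain of covariates

**Definition A.1.** Let $K\ge2$, $M\ge1$, and let $f_0$ be Lipschitz. A finitely supported random vector $\xi\in\mathbb R^K$ and a fixed $\theta\in\mathbb R^K$ form a *chain* for $f_0$ if the following hold.

- **(C1)** $\mathbb E\xi\xi^\top=I$, $\|\xi\|\le M$, and the support of $\xi$ always lies within two consecutive coordinates.
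- **(C2)** $\mathrm{Lip}(f_0)\|\theta\|\le3$ and $\theta_K\ge n^{-K}\|\theta\|>0$.
- **(C3)** With $Y=f_0(\xi^\top\theta)+\epsilon$ and $m_j=\mathbb E[\xi_j\mid Y,\xi_1,\dots,\xi_{j-2}]$, we have $\mathbb Em_j^2\le M^2/n$ for $2\le j\le K$.

**Proposition A.2.** Let $(\xi,\theta)$ be a chain for $f_0$ and let $\sup|f-f_0|\le1/n$. Suppose $n$ exceeds an absolute constant, $pK\le n$, and $\log d\ge200\,pK(KM^2+\log n)$. For every $(K-1)$-round algorithm of width $p$, there are a signal $\Theta^*$, obtained by placing the entries of $\theta$ in $K$ coordinates, and a covariate distribution with $\mathbb EXX^\top=I$ such that:

(i) for each $r\le n/\log d$, $\delta(r)\le CM^2\sqrt{r\log d/n}$ with probability at least $1-d^{-1}$;

(ii) $\|\widehat\Theta-\Theta^*\|\ge\theta_K/2$ with probability at least $0.9$.

*Proof.* **Step 1: the instance.** Put
$$\tau=1/n,\qquad\Gamma=50pK^2M^2,\qquad N=\lceil n^{pK+5}e^\Gamma\rceil.$$
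Then $KN^4\le d$. Fix $K$ disjoint groups of coordinates, each consisting of $N^3$ blocks of size $N$. Independently for each $j$, choose $J_j$ uniformly in group $j$, and let $S_j$ be the block containing it. Set $\Theta^*_{J_j}=\theta_j$, with all other entries zero.

Let $\Xi\in\mathbb R^{n\times K}$ have i.i.d. rows distributed as $\xi$, and write $\Xi_j$ for its columns. For $0\le k\le K$, let $Z^{(k)}$ be a standard Gaussian $n\times d$ matrix in which column $J_j$ is replaced by $\Xi_j$ for every $j\le k$. The design is
$$\mathbf X=\bar{\mathbf X}+\tau G,\qquad\bar{\mathbf X}=\sqrt{1-\tau^2}\,Z^{(K)},$$
where $G$ is an independent standard Gaussian matrix.

Given the positions $J_j$, the rows are i.i.d. with $\mathbb EXX^\top=I$. For unit $v$, the variable $\langle X,v\rangle^2$ has sub-exponential norm at most $CM^2$. Bernstein's inequality and a union bound over $1/4$-nets of all supports, at most $(9d)^r$ points in total, give (i) as in Vershynin (2010).

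For (ii), it suffices to show that every deterministic algorithm has error below $\theta_K/2$ with probability at most $0.1$, averaged over the positions.

**Step 2: reduction to noisy products.** We have $\mathbb E\|\mathbf X\Theta^*-\Xi\theta\|^2\le2n\tau^2\|\theta\|^2$. Two Gaussian laws with identity covariance differ in total variation by at most half the distance between their means. By (C2), replacing the responses with
$$\mathbf Y=f_0(\Xi\theta)+\boldsymbol\epsilon$$
therefore changes probabilities by at most $3/\sqrt n$. We make this replacement, after which $G$ is independent of everything else.

By Gram–Schmidt, we may assume that all the $w$-queries are orthonormal, and likewise the $q$-queries. Process them one at a time. Let $\Pi_w$ and $\Pi_q$ project onto the orthogonal complements of the earlier queries of each kind. By rotational invariance and induction, given $\bar{\mathbf X}$, $\mathbf Y$, the positions and the past answers, $\Pi_wG\Pi_q$ has the law of $\Pi_wG'\Pi_q$ for a fresh Gaussian matrix $G'$.

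For a new query $w$, the part $(I-\Pi_q)\mathbf X^\top w$ is determined by earlier answers. The remainder has the law of $\Pi_q(\bar{\mathbf X}^\top w+\tau g)$ with $g$ a fresh standard Gaussian vector. The same holds for $q$-queries. Thus the algorithm can be simulated from the answers
$$\bar{\mathbf X}^\top w+\tau g\qquad\text{and}\qquad\bar{\mathbf X}q+\tau g', \tag{A.1}$$
with fresh noise each time. From now on we consider algorithms that make orthonormal queries and receive (A.1).

**Step 3: the hybrid experiments.** In *experiment $k$*, the answers (A.1) use $\bar{\mathbf X}=\sqrt{1-\tau^2}Z^{(k)}$, while $\mathbf Y$ is unchanged. Let $\mathcal T_t$ denote the answers of the first $t$ rounds. Let $\Delta_j$ be the total variation distance between the laws of $(\Xi,\mathbf Y,S_j,\mathcal T_{j-1})$ in experiments $j$ and $j-1$. Clearly $\Delta_1=0$. We claim that
$$\Delta_j\le\Delta_{j-1}+\frac1{50K}+\frac4{n^2}\qquad(2\le j\le K). \tag{A.2}$$

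Fix $j$, call these two laws $P$ and $Q$ respectively, and write $S=S_j$. Let $w_r,q_r$, for $r\le m=p(j-1)$, be the queries of the first $j-1$ rounds. Put $\beta_r=\sqrt{1-\tau^2}\langle w_r,\Xi_j\rangle$ and
$$\mathcal G=\Big\{\sum_r\beta_r^2\le\Gamma\ \text{ and }\ \sum_r\|(q_r)_S\|^2\le N^{-2}\Big\}.$$
Since $\Delta_j=\sup_E\{Q(E)-P(E)\}$, we have
$$\Delta_j\le Q(\mathcal G^c)+\sup_{E\subseteq\mathcal G}|P(E)-Q(E)|. \tag{A.3}$$

**Step 4: the event $\mathcal G$ is likely.** Under $Q$, the block $S$ is independent of the queries and uniform over $N^3$ disjoint blocks. By Markov's inequality, the second condition in $\mathcal G$ fails with probability at most $m/N$.

For the first condition, consider experiment $j-2$ and condition on $\mathbf Y,\Xi_1,\dots,\Xi_{j-2}$. The queries are then independent of $\Xi_j$. The entries of $\Xi_j$ are conditionally independent with variances at most $M^2$. By (C3), their conditional mean vector has expected squared norm at most $M^2$. Orthonormality gives
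$$\mathbb E\sum_r\beta_r^2\le(m+1)M^2\le pKM^2.$$
So the first condition fails with probability at most $1/(50K)$ in experiment $j-2$. This condition depends only on $(\Xi,\mathbf Y,\mathcal T_{j-2})$, because the $w$-queries of a round are chosen at its start. Hence
$$Q(\mathcal G^c)\le\Delta_{j-1}+\frac1{50K}+\frac mN. \tag{A.4}$$

**Step 5: the $q$-queries do not see $S$.** Define $P'$ and $Q'$ like $P$ and $Q$, except that each $q$-query has its entries in $S$ set to zero before it is answered.

Consider the intermediate rule that answers $q_r$ as in $P$ while $\sum_{r'\le r}\|(q_{r'})_S\|^2\le N^{-2}$, and as in $P'$ afterwards. Its law agrees with $P$ on $\mathcal G$. By the chain rule, its Kullback–Leibler divergence from $P'$ is at most
$$\frac{\mathbb E\|\bar{\mathbf X}_S\|^2}{2\tau^2N^2}\le\frac{n^3}{2N},$$
where $\bar{\mathbf X}_S$ consists of the columns in $S$. The same argument applies to $Q$ and $Q'$. By Pinsker's inequality, for $E\subseteq\mathcal G$,
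$$|P(E)-P'(E)|+|Q(E)-Q'(E)|\le\sqrt{n^3/N}. \tag{A.5}$$

**Step 6: the $w$-queries do not detect $J_j$.** Condition on $\Xi$, $\mathbf Y$, $S$ and the columns outside $S$. Under $P'$ and $Q'$, the columns in $S$ affect only the entries $A_{rl}$, $l\in S$, of the answers to the $w_r$.

The $w_r$ are orthonormal, so under $Q'$ the vector $(A_{rl})_{l\in S}$ is standard Gaussian given the past. Under $P'$ with $J_j=l$, its entry $l$ is $\mathcal N(\beta_r,\tau^2)$ instead. The likelihood ratio is therefore $N^{-1}\sum_{l\in S}F_l$, where
$$F_l=\prod_{r\le m}\frac{\tau^{-1}\varphi((A_{rl}-\beta_r)/\tau)}{\varphi(A_{rl})}.$$

Replace $\beta_r$ by $\beta_r\mathbf 1\{\sum_{r'\le r}\beta_{r'}^2\le\Gamma\}$. This quantity is determined by the past, and the replacement does not change $F_l$ on $\mathcal G$. Under $Q'$, successive conditioning gives $\mathbb EF_l=1$ and $\mathbb EF_lF_{l'}=1$ for $l\ne l'$. Also,
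$$\int\frac{\tau^{-2}\varphi((z-\beta)/\tau)^2}{\varphi(z)}\,dz=\frac{e^{\beta^2/(2-\tau^2)}}{\tau\sqrt{2-\tau^2}}\le ne^{\beta^2}.$$
Thus $\mathbb E[F_l^2e^{-\sum_r\beta_r^2}]\le n^m$, and so $\mathbb EF_l^2\le n^me^\Gamma$. By Cauchy–Schwarz, for $E\subseteq\mathcal G$,
$$|P'(E)-Q'(E)|\le\sqrt{n^me^\Gamma/N}. \tag{A.6}$$
Inequalities (A.3)–(A.6) and the choice of $N$ prove (A.2).

**Step 7: conclusion.** Summing (A.2) gives $\Delta_K\le1/50+4/n$. If the error is below $\theta_K/2$, then $\|\widehat\Theta\|\le\frac32\|\theta\|$ and $|\widehat\Theta_{J_K}|>\theta_K/2$. By (C2), this implies $\|\widehat\Theta_{S_K}\|>\frac13n^{-K}\|\widehat\Theta\|$.

At most $9n^{2K}$ blocks can satisfy the last inequality, and in experiment $K-1$ the block $S_K$ is independent of $\widehat\Theta$. The success probability in the original model is therefore at most
$$9n^{2K}/N^3+1/50+4/n+3/\sqrt n\le0.1.\qquad\square$$

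To verify (C3), we use
$$H_j(y)=\mathbb E\big[\xi_j\,\varphi(y-f_0(\xi^\top\theta))\big],\qquad D_j(y)=\mathbb E\big[\mathbf 1\{\xi_1=\dots=\xi_{j-2}=0\}\,\varphi(y-f_0(\xi^\top\theta))\big].$$
By (C1), $\xi_j=0$ outside the event in the indicator. On that event, $m_j=H_j(Y)/D_j(Y)$. Consequently,
$$\mathbb Em_j^2=\int\frac{H_j^2}{D_j},\qquad|H_j|\le MD_j,\qquad D_j(y)\ge\mathbb P(\xi=0)\,\varphi(y-f_0(0)). \tag{A.7}$$

### A.2 A decomposition of the identity

Both chains use the following vectors in $\mathbb R^K$, where $1\le\ell<K$:
$$\mathbf a_0=\frac{e_1}{\sqrt2},\qquad\mathbf a_\ell=\frac{e_\ell+e_{\ell+1}}2,\qquad\mathbf b_\ell=\frac{e_\ell-e_{\ell+1}}2,\qquad\mathbf b_K=\frac{e_K}{\sqrt2}.$$
Each has norm $1/\sqrt2$. The matrices $\mathbf A=\sum_{\ell=0}^{K-1}\mathbf a_\ell\mathbf a_\ell^\top$ and $\mathbf B=\sum_{\ell=1}^K\mathbf b_\ell\mathbf b_\ell^\top$ satisfy $\mathbf A+\mathbf B=I$.

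**Lemma A.3.** Let $\lambda=\lambda(a,b)$, and let $\theta$ be a positive multiple of $(\lambda^j-\lambda^{2K+1-j})_{j\le K}$. Then:

(i) $((a\mathbf A+b\mathbf B)\theta)_j=0$ for $2\le j\le K$;

(ii) $v^\top\theta\ge\theta_K\|v\|>0$ for each of the $2K$ vectors $v$ above;

(iii) $\theta_K\ge(1-\lambda)^{3/2}\lambda^{K-1}\|\theta\|$.

*Proof.* Take the multiple to be one. The same formula gives $\theta_{K+1}=-\theta_K$. With this convention, the entry in (i) equals
$$\tfrac{a+b}2\theta_j-\tfrac{b-a}4(\theta_{j-1}+\theta_{j+1}),$$
including for $j=K$. It vanishes because $\lambda+\lambda^{-1}=2(a+b)/(b-a)$.

Next, $\theta_K=(1-\lambda)\lambda^K$ and $\theta_\ell-\theta_{\ell+1}=(1-\lambda)(\lambda^\ell+\lambda^{2K-\ell})\ge2\theta_K$, which gives (ii). Part (iii) follows from $\|\theta\|^2\le\lambda^2/(1-\lambda^2)$. $\square$

### A.3 Proof of Theorem 3.3

Let $f_0(u)=\max(au,bu)$ and $M=2K^{3/2}$. Take $\theta$ from Lemma A.3 with $\|\theta\|=n^{-1/4}/(2b)$. Assign weights $t_v$ to the vectors as follows, where $1\le\ell<K$:
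$$t_{\mathbf a_0}=-\frac1{\sqrt2},\qquad t_{\mathbf a_\ell}=-1,\qquad t_{\mathbf b_\ell}=2\ell,\qquad t_{\mathbf b_K}=\frac{2K-1}{\sqrt2}.$$
Direct summation gives $\sum_vt_vv=0$ and $\sum_vt_v^2=K(4K^2-1)/3\le M^2/3$.

Let $\xi=Mv/t_v$ with probability $t_v^2/M^2$, and let $\xi=0$ otherwise. Then (C1) holds, $\mathbb E\xi=0$, and $\mathbb P(\xi=0)\ge2/3$. Condition (C2) follows from Lemma A.3(iii) for $n\ge n_0(a,b)$.

Put $W=f_0(\xi^\top\theta)$. By Lemma A.3(ii), $\xi^\top\theta$ is negative for the $\mathbf a$-vectors and positive for the $\mathbf b$-vectors. Hence $\mathbb E[\xi W]=(a\mathbf A+b\mathbf B)\theta$, and so $\mathbb E[\xi_jW]=0$ for $j\ge2$.

Since $K\le n^{1/6}$, we have $|W|\le bM\|\theta\|\le1$. For $k\ge2$, it follows that
$$(\mathbb E\xi_jW^k)^2\le\mathbb EW^4\le b^4M^2\|\theta\|^4=M^2/(16n).$$
Now use (A.7) and the identity $\int\varphi(y-x)\varphi(y-x')/\varphi(y)\,dy=e^{xx'}$. For $j\ge2$,
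$$\mathbb Em_j^2\le\frac32\int\frac{H_j^2}{\varphi}=\frac32\sum_{k\ge0}\frac{(\mathbb E\xi_jW^k)^2}{k!}\le\frac{M^2}n,$$
because the terms $k=0,1$ vanish. This is (C3). Proposition A.2 and Lemma A.3(iii) complete the proof. $\square$

### A.4 Proof of Corollary 3.5

For $\mu>\lambda$, apply Theorem 3.4 with $\eta\le\min\{(1-\lambda)/12,(\mu-\lambda)/6\}$.

Suppose that some $\mu<\lambda$ is achievable with constant $C$. Fix $T$ with $C\mu^T\le\frac14(1-\lambda)^{3/2}\lambda^T$. Apply Theorem 3.3 to the analytic link given after it, with the smallest admissible $d$, and let $n\to\infty$. Then $\delta(Cs^*)\to0$ in probability and $\mathtt{Rate}=o(\|\Theta^*\|)$. Thus (1.2) contradicts Theorem 3.3(ii). $\square$

### A.5 Proof of Theorem 3.6(i)

Let $h=f^{-1}$. The substitution $E=u-\pi/2$ turns $y=2u+\cos u$ into Kepler's equation $(y-\pi)/2=E-\frac12\sin E$. We use three classical facts (Watson, 1944, Chapters 8 and 17). Bessel's solution of Kepler's equation gives
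$$h(y)=\frac y2+\sum_{l\ge1}c_l\sin\frac{l(y-\pi)}2,\qquad c_l=\frac2l\,\mathrm J_l(l/2), \tag{A.8}$$
where $\mathrm J_l$ is the Bessel function. With $\kappa=\log(2+\sqrt3)-\sqrt3/2\in(0.45,0.46)$, Kapteyn's inequality and Debye's asymptotic formula give
$$|\mathrm J_l(l/2)|\le e^{-\kappa l},\qquad \mathrm J_l(l/2)\sim(\sqrt3\,\pi l)^{-1/2}e^{-\kappa l}. \tag{A.9}$$

**A signed measure hidden by the noise.** Let $k=\lceil6\sqrt{\log n}\rceil$ and $m=k^3$. Let $y_0$ be the smallest number at least $3+2\pi k^2$ with $\sin(k(y_0-\pi)/2)=1$. Let $\nu$ be the signed measure with weight $(-1)^r4^{-m}\binom{2m}{m+r}$ at $y_0+2\pi r/k$, for $|r|\le m$. It is supported in $[3,13k^2]$, its positive and negative parts each have mass $1/2$, and
$$\int e^{i\omega y}\,d\nu(y)=e^{i\omega y_0}\sin^{2m}(\pi\omega/k).$$

Fourier inversion, split at $|\omega|=k/4$, gives $|\nu*\varphi|\le2^{-m}+e^{-k^2/32}$. Outside $[3-k,13k^2+k]$, the integral of $|\nu*\varphi|$ is at most $e^{-k^2/2}$. Since $e^{-k^2/32}\le n^{-9/8}$, we obtain for large $n$
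$$\|\nu*\varphi\|_{L^1}\le1/(2n). \tag{A.10}$$

On the other hand, $\nu$ annihilates affine functions, so (A.8) yields
$$\gamma:=\int h\,d\nu=\sum_{l\ge1}c_l\sin\frac{l(y_0-\pi)}2\,\sin^{2m}\frac{\pi l}{2k}.$$
The term $l=k$ equals $c_k$. For the other $l<3k$, the last factor is at most $\cos^{2m}(\pi/(2k))\le e^{-2k}$. The terms with $l\ge3k$ sum to $O(e^{-1.35k})$. By (A.9), $e^{-k/2}\le\gamma\le1$ for large $n$.

**The chain.** Let $\nu_+$ and $\nu_-$ be the images under $h$ of the positive and negative parts of $\nu$. They are supported in $[1,7k^2]$. Put $\alpha_\pm=\int u\,d\nu_\pm$. Then $\alpha_\pm\ge1/2$, $\alpha_++\alpha_-\le7k^2$ and $\alpha_+-\alpha_-=\gamma$.

Apply Lemma A.3 with $K=T+1$, with $(1/\alpha_+,1/\alpha_-)$ in place of $(a,b)$, and with $\|\theta\|=1$. Its parameter is
$$\lambda=\frac{\gamma}{(\sqrt{\alpha_+}+\sqrt{\alpha_-})^2}\in\Big[\frac{e^{-k/2}}{14k^2},\ \frac12\Big].$$
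Hence $\theta_K\ge2e^{-kT}\ge2e^{-7T\sqrt{\log n}}\ge 2n^{-1/10}$ for large $n$.

For each $\mathbf a$-vector $v$ and each atom $u$ of $\nu_+$, let
$$\xi=\frac{u\,v}{v^\top\theta}\quad\text{with probability}\quad\frac{(v^\top\theta)^2\,\nu_+(\{u\})}{\alpha_+u}.$$
Do the same for the $\mathbf b$-vectors, using $\nu_-$ and $\alpha_-$. Since $u\ge1$, these probabilities sum to at most $\sum_v(v^\top\theta)^2=1$. Put the remaining mass at zero.

Each $v$ contributes $vv^\top$ to $\mathbb E\xi\xi^\top$. By Lemma A.3(ii), $\|\xi\|\le7k^2/\theta_K\le M:=4k^2n^{1/10}$. Thus (C1) and (C2) hold with $f_0=f$.

At the atom displayed above, $\xi^\top\theta=u$. For $j\ge2$, Lemma A.3(i) therefore gives
$$H_j(y)=\frac{(\mathbf A\theta)_j}{\alpha_+}\int\varphi(y-f(u))\,d\nu_++\frac{(\mathbf B\theta)_j}{\alpha_-}\int\varphi(y-f(u))\,d\nu_-=\frac{(\mathbf A\theta)_j}{\alpha_+}\,(\nu*\varphi)(y).$$
The coefficient is at most $2$ in absolute value. By (A.7) and (A.10), $\mathbb Em_j^2\le M\|H_j\|_{L^1}\le M/n$, which proves (C3).

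Finally, $pK^2M^2\le n^{6/25+o(1)}$, so Proposition A.2 applies. It gives the stated error bound. For $r=\lceil K\log n\rceil$, it also gives $\delta(r)\le n^{1/5-3/8+o(1)}\le n^{-1/6}$. $\square$

## B Proofs of the Upper Bounds

Write $\langle v,w\rangle_n=v^\top w/n$, with associated norm $\|\cdot\|_n$. If every combination of $V$ and $V'$ has sparsity or rank at most $r$, polarization gives
$$|\langle V,V'\rangle-\langle\mathbf XV,\mathbf XV'\rangle_n|\le\delta(r)\|V\|\|V'\|. \tag{B.1}$$

### B.1 Proof of Theorem 3.4

Put $\delta=\delta(2s+s^*)$ and $\rho=\sqrt{s^*/(s-s^*)}$. We first show that, for any $Z$, the error $D=\mathrm{Trunc}(Z,s)-\Theta^*$ satisfies
$$(1-\rho)\|D\|^2\le\langle D,Z-\Theta^*\rangle. \tag{B.2}$$

Let $\omega$ be the $s$-th largest absolute entry, or singular value, of $Z$, and let $R=Z-\mathrm{Trunc}(Z,s)$. Let $\Pi$ project onto the discarded coordinates, or onto the matrices whose row and column spaces are orthogonal to the retained singular vectors. Then $\Pi R=R$, and $\Pi D=-\Pi\Theta^*$ has sparsity or rank at most $s^*$. Hence $-\langle D,R\rangle\le\sqrt{s^*}\,\omega\|D\|$.

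The truncation has $s$ entries, or singular values, of size at least $\omega$. Thus $\|D\|^2\ge(s-s^*)\omega^2$, by the Eckart–Young theorem in the matrix case. Since $Z-\Theta^*=D+R$, inequality (B.2) follows.

Now let $u^*=\mathbf X\Theta^*$, $D_t=\Theta^{(t)}-\Theta^*$, and
$$z_t^\pm=(u^{(t)}-u^*)\pm\big(f(u^{(t)})-f(u^*)\big)/c.$$
For $x\in[a,b]$, we have $|c-x|\le\lambda(c+x)$. Therefore $E:=\|z_t^-\|_n\le\lambda\|z_t^+\|_n$.

Let $Z$ be the argument of the truncation in Algorithm 1. The two updates read
$$Z-\Theta^*=D_t+n^{-1}\mathbf X^\top(z_t^--\mathbf XD_t+\boldsymbol\epsilon/c),\qquad z_{t+1}^+=2\mathbf XD_{t+1}-z_t^-.$$
Put $\mathcal E=\sqrt{s+s^*}\,\|n^{-1}\sum_i\epsilon_iX_i\|_\infty$ and $\zeta=\delta\|D_t\|+\mathcal E/c$. By (B.1) and (B.2),
$$(1-\rho)\|D_{t+1}\|^2\le\langle\mathbf XD_{t+1},z_t^-\rangle_n+\zeta\|D_{t+1}\|.$$
Together with the RIP, this implies both
$$\|D_{t+1}\|\le\frac{E+\zeta}{1-\eta}\qquad\text{and}\qquad\|z_{t+1}^+\|_n^2\le E^2+4\eta\|D_{t+1}\|^2+4\zeta\|D_{t+1}\|.$$

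Since $\eta\le1/12$, the last expression is at most $(1+5\eta)E^2+6E\zeta+9\zeta^2$. Hence $\|D_{t+1}\|$ and $\|z_{t+1}^+\|_n$ are both at most $(1+3\eta)E+3\zeta$. The quantity $V_t=\max\{\|D_t\|,\|z_t^+\|_n\}$ therefore satisfies
$$V_{t+1}\le(\lambda+6\eta)V_t+3\mathcal E/c.$$
Finally, $V_0\le3\sqrt{b/a}\,\|\Theta^*\|$ and $1-\lambda-6\eta\ge(1-\lambda)/2\ge\frac12\sqrt{a/b}$. Summing the geometric series proves the theorem. $\square$

### B.2 Proof of Theorem 3.6(ii)

Let $h_k$ be the series (A.8) truncated at $l\le k$, and define
$$g_k=h_k\circ f,\qquad\psi_k(y)=\frac y2+\sum_{l\le k}c_l\,e^{l^2/8}\sin\frac{l(y-\pi)}2.$$
Then $\mathbb E\psi_k(f(u)+\epsilon)=g_k(u)$. By (A.9) and $|f'|\le3$,
$$|g_k'-1|\le6e^{-0.45k},\qquad|\psi_k'|\le3e^{k^2/8}.$$

Start from $\Theta=0$. For $k$ decreasing from $\lceil2\sqrt{\log n}\rceil$ to $25$, perform one round
$$\Theta^+=\mathrm{Trunc}\big(\Theta+n^{-1}\mathbf X^\top[\psi_k(\mathbf Y)-g_k(\mathbf X\Theta)],\ s^*\big). \tag{B.3}$$

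Let $D$ and $D^+$ be the errors before and after this round, and let $Z$ be the argument of the truncation. Since $\|\Theta^+-Z\|\le\|\Theta^*-Z\|$, we have $\|D^+\|^2\le2\langle D^+,Z-\Theta^*\rangle$. With $\delta=\delta(3s^*)$, (B.1) then gives
$$\|D^+\|\le(2\delta+24e^{-0.45k})\|D\|+2\sqrt{2s^*}\,\big\|n^{-1}\mathbf X^\top[\psi_k(\mathbf Y)-g_k(\mathbf X\Theta^*)]\big\|_\infty.$$

Each coordinate in the last norm is a centered function of $\boldsymbol\epsilon$ with Lipschitz constant at most $3e^{k^2/8}\sqrt{2/n}$. Apply Gaussian concentration and a union bound over the coordinates and the values of $k$. With probability at least $1-d^{-1}$, the last term is at most $C_1e^{k^2/8}\,\mathtt{Rate}$ in every round, for an absolute constant $C_1\ge1$.

We show by induction that $\|D\|\le2C_1e^{(k+1)^2/8}\,\mathtt{Rate}$ before round $k$. This holds initially, because $e^{k^2/8}\ge\sqrt n$ and $\|\Theta^*\|\le1$. For large $n$ and all $k$ in the stated range,
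$$(2\delta+24e^{-0.45k})\,e^{(2k+1)/8}\le1/2.$$
Hence $\|D^+\|\le2C_1e^{k^2/8}\,\mathtt{Rate}$, which continues the induction. The round $k=25$ gives the claim. $\square$

For the first link in §4, use (B.3) with $y+\frac12e^{1/2}\sin y$ in place of $\psi_k$ and the identity in place of $g_k$. The same calculation gives $\|D^+\|\le2\delta\|D\|+C\cdot\mathtt{Rate}$. Since $\delta\le n^{-1/6}$, three rounds suffice.
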